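# With Latent Annotations, Weighted and Probabilistic Context-Free Grammars Are Equally Expressive over the Rationals

Claude

*Autonomous unpublished manuscript*

Smith and Johnson (2007) proved that whenever a weighted context-free grammar (WCFG) defines a conditional distribution over parses, some tight probabilistic context-free grammar (PCFG) defines the same one. That PCFG may be forced to have irrational probabilities, even when every weight equals 1. We extend their theorem from the reals to every subfield $K$ of the reals. If a WCFG is defined over $K$, then its conditional distribution is exactly that of a tight PCFG with probabilities in $K$, obtained by splitting each nonterminal into finitely many latent subcategories. For a binary grammar with $n$ nonterminals, $3\cdot 4^n$ subcategories suffice, whatever the weights, and over the rationals $2^{n/2}-1$ can be necessary. With more subcategories, the PCFG can also come arbitrarily close to the joint distribution of a convergent WCFG. It follows that the conditional distribution of every finitely ambiguous WCFG with rational weights is produced by relative-frequency estimation from some finite annotated treebank.

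## Introduction

A grammar can rank parses with arbitrary positive rule weights or with rule probabilities. Chi (1999) and Abney, McAllester, and Pereira (1999) showed that the two choices give the same distributions over trees when the total weight is finite. Smith and Johnson (2007) showed that they give the same distributions over trees *given strings*, even when the total weight is infinite.

Both results use the real numbers in an essential way. The conversion solves a nonlinear system of equations, so it can turn rational weights into irrational probabilities. A PCFG estimated by counting has rational probabilities, as does one sampled by rolling a finite die at each node. The known theorems do not say whether such PCFGs can match rationally weighted grammars. Rounding does not settle the question, because its effect on the odds between two parses can grow exponentially with sentence length.

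We show that the answer is no if the nonterminals must stay as they are, and yes if they may carry latent annotations. The positive result holds over every subfield of $\mathbb R$, and Smith and Johnson's theorem is the case of $\mathbb R$ itself. We also determine the worst-case number of annotations, up to a constant factor in the exponent.

Smith and Johnson discount every terminal by one number $\lambda$. The discounted partition functions then give a point on an algebraic curve, and that curve may have no usable rational point. We use a finite set of points that is rational as a whole, namely the roots of a suitable polynomial $\chi$. The annotations carry out arithmetic modulo $\chi$ using only nonnegative coefficients.

## 1. Weighted and Annotated CFGs

Let $G=\langle N,S,\Sigma,R\rangle$ be a CFG in which every nonterminal occurs in some complete tree. Unary rules and $\epsilon$-rules are allowed. Let $k\ge2$ bound the length of the right-hand sides, and let $t(\alpha)$ be the number of terminals in $\alpha$.

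A WCFG $G_\Theta$ gives each rule $r$ a weight $\theta_r>0$. The score $s(\tau)$ of a tree is the product of the weights of its rule occurrences. Its *length* $|\tau|$ is the length of its yield. We write $Z_n^X$ for the total score of the trees of length $n$ rooted in $X$.

Following Smith and Johnson, $\mathcal G_{Z_n<\infty}$ is the class of WCFGs for which every $Z_n^S$ is finite. These are exactly the WCFGs that define, for each sentence $x\in L(G)$, a distribution $\mathrm P_\Theta(\tau\mid x)\propto s(\tau)$ on its parses.

Throughout, $K$ is a subfield of $\mathbb R$. We say that $G_\Theta\in\mathcal G_{Z_n<\infty}$ is *defined over $K$* if $K$ contains the rule weights and the *null weights* $Z_0^X$. The condition on null weights is automatic if $G$ has no $\epsilon$-rules. It is also automatic if $G$ is *finitely ambiguous*, meaning that each sentence has finitely many parses.

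A PCFG is a WCFG in which each nonterminal's rule weights total one. It is *tight* if its finite trees have total probability one.

An *annotated* grammar (Matsuzaki, Miyao, and Tsujii 2005) replaces each nonterminal $X$ by finitely many copies $X^{(i)}$, with one copy of $S$ as its start symbol. Erasing superscripts must turn each of its rules into a rule of $G$. Its *number of annotations* is the largest number of copies of a nonterminal, so a grammar with one annotation is a grammar on the original rules. An annotated PCFG gives a tree $\tau$ of $G$ the total probability $\mathrm Q(\tau)$ of its finitely many annotated versions.

An annotated PCFG **realizes** $G_\Theta$ if it is tight, gives every sentence of $L(G)$ positive probability, and satisfies $\mathrm Q(\tau\mid x)=\mathrm P_\Theta(\tau\mid x)$ for all $\tau$ and $x$. It is *over $K$* if its rule probabilities lie in $K$. These requirements leave no way to discard unwanted probability, either on new trees or on derivations that never end.

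### 1.1 The conversion over the reals

Suppose that the trees rooted in each $X$ have finite, positive total score $Z^X$, called the partition function of $X$. Chi (1999) and Abney, McAllester, and Pereira (1999) showed that the weights

$$\theta'_{X\to\alpha}=\frac{\theta_{X\to\alpha}\prod_{Y\in\alpha}Z^Y}{Z^X}\tag{1}$$

form a tight PCFG that gives $\tau$ probability $s(\tau)/Z^S$. Here and below, $Y\in\alpha$ ranges over occurrences of nonterminals in $\alpha$.

To describe the general case, put

$$F_X(z)=\sum_{n\ge0}Z_n^Xz^n,\qquad \Phi_X(z,u)=\sum_{(X\to\alpha)\in R}\theta_{X\to\alpha}\,z^{t(\alpha)}\prod_{Y\in\alpha}u_Y .$$

Then $F_X=\Phi_X(z,F)$. Let $\rho$ be the radius of convergence of $F_S$. Smith and Johnson show that $\rho>0$. They multiply each $\theta_{X\to\alpha}$ by $\lambda^{t(\alpha)}$, for some $0<\lambda<\rho$, and apply Equation 1. The result realizes $G_\Theta$ and has joint distribution

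$$\mathrm P_\lambda(\tau)=\frac{s(\tau)\lambda^{|\tau|}}{F_S(\lambda)}.\tag{2}$$

We will use the following standard fact several times.

**Fact 1**
Let $U$ be a nonnegative square matrix over $K$. If $U^jv\to0$ for some strictly positive vector $v$, then $U^j\to0$. Hence $\sum_jU^j=(I-U)^{-1}$, and this matrix has entries in $K$.

## 2. Conditional Distributions over a Field

Two examples show what a theorem over $\mathbb Q$ can and cannot say.

**Example 1**
Give weight 1 to each of the rules

$$S\to A\mid B,\qquad A\to AA\mid aaaa,\qquad B\to aB\mid a.$$

All parses of a sentence are then equally likely. Suppose that a rational PCFG on these rules has this property. Let $p$ and $r$ be the probabilities of $A\to AA$ and $B\to aB$. A parse of $a^{4n}$ through $A$ has probability $c\,(p(1-p))^n$, and the parse through $B$ has probability $c'r^{4n}$, where $c,c'>0$ do not depend on $n$. So $p(1-p)=r^4$.

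Write $p=u/w$ in lowest terms. Then $u(w-u)/w^2$ is also in lowest terms. Hence $u$ and $w-u$ are positive fourth powers whose sum $w$ is a square. Fermat proved this impossible (Hardy and Wright 1979, Theorem 226). Annotations are therefore needed.

**Example 2**
Let $\theta_{S\to SS}=1$ and $\theta_{S\to a}=1/5$. The partition function is $(1-1/\sqrt5)/2$, so the smallest tree has irrational probability. No annotated PCFG over $\mathbb Q$ has this *joint* distribution.

Now replace $a$ by $\epsilon$. There is only one sentence, so no annotated PCFG over $\mathbb Q$ realizes the new grammar. The condition on null weights therefore cannot be dropped.

Our main result is the following.

**Theorem 1**
Let $K$ be any subfield of $\mathbb R$, and let $G_\Theta\in\mathcal G_{Z_n<\infty}$ be defined over $K$. Then $G_\Theta$ is realized by an annotated PCFG over $K$ with at most $3k^{2|N|}$ annotations. If $K$ is real closed, and in particular if $K=\mathbb R$, one annotation suffices.

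The proof uses three lemmas, in which $G_\Theta$ and $K$ are as in the theorem.

### 2.1 The curve of a grammar

The algebraicity of the series $F_X$ goes back to Chomsky and Schützenberger (1963). We need a version that keeps track of the field and the genus. Let $\Delta=\{z\in\mathbb C:|z|<\rho\}$.

**Lemma 1**
Each $F_X$ has coefficients in $K$ and converges on $\Delta$. The field $E=K(z,\,F_X:X\in N)$ is the function field of a smooth, projective, geometrically irreducible curve $C$ over $K$. Its genus $g$ satisfies $2g\le(k^{|N|}-1)(k^{|N|}-2)$.

**Proof 1**
Inserting trees rooted in $X$ into a fixed context gives $Z_n^X\le cZ^S_{n+j}$ for some constants $c$ and $j$. So $F_X$ converges on $\Delta$.

Let $N^+$ be the set of nonterminals with nonconstant $F_X$. If it is empty, then $E=K(z)$ and we are done. Otherwise substitute $Z_0^X\in K$ for $u_X$ whenever $X\notin N^+$. Let $U$ be the matrix $(\partial\Phi_X/\partial u_Y)_{X,Y\in N^+}$ at the point $(0,F(0))$. Its entries are nonnegative elements of $K$. The entry $U_{XY}$ is the total weight of rewriting $X$ so that one child $Y$ carries the entire yield.

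For $n\ge1$, let $b_n^X$ be the total score of the trees of length $n$ rooted in $X$ in which no nonterminal child of the root has length $n$. This is a polynomial over $K$ in the numbers $Z_j^Y$ with $j<n$. In any tree of length $n$, the nonterminal nodes of length $n$ form a chain starting at the root. Hence, as vectors indexed by $N^+$,

$$Z_n=\sum_{j\ge0}U^jb_n .$$

In particular $U^jZ_n\to0$ as $j\to\infty$. Some finite sum of the vectors $Z_n$ is strictly positive, so Fact 1 applies. Thus $Z_n=(I-U)^{-1}b_n$, which has entries in $K$ by induction on $n$.

Since $I-U$ is invertible, the implicit function theorem applies to the system $u_X=\Phi_X(z,u)$, $X\in N^+$. Near $(0,F(0))$, its complex solution set is the graph of $F$. The Zariski closure of this graph is therefore a one-dimensional irreducible component of the solution set. By the Bézout inequality (Heintz 1983), its degree is at most the product of the degrees of the equations, and so at most $k^{|N|}$. An irreducible curve of degree $d$ has geometric genus at most $(d-1)(d-2)/2$, by projection to the plane.

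Finally, $E\subset K((z))$, and $K((z))$ is linearly disjoint from $\mathbb C$ over $K$. So $E$ is the function field of a geometrically irreducible curve over $K$, which over $\mathbb C$ is birational to the component just described. Extending the constants preserves the genus. ■

The map $z\mapsto(z,F(z))$ lifts to a holomorphic embedding of $\Delta$ in $C(\mathbb C)$, and we identify $\Delta$ with its image. Its center is a $K$-rational point $O$, corresponding to the $z$-adic valuation on $E$. Elements of $E$ are meromorphic functions on $\Delta$.

Let $\chi$ be a monic polynomial with all its roots in $\Delta$. For functions holomorphic near those roots, write $v\equiv v'\pmod\chi$ if $(v-v')/\chi$ is also holomorphic there. This relation respects sums and products. We call $\chi$ a **modulus** if $\chi\in K[z]$ and each $F_X$ is congruent modulo $\chi$ to a polynomial in $K[z]$.

**Lemma 2**
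Let $h\in E$ have a pole of order $d\ge1$ at $O$ and no other pole on $C$. Let $\chi\in\mathbb C[z]$ be monic of degree $d$, with all its roots in $\Delta\setminus\{0\}$. If $h\equiv0\pmod\chi$, then $\chi$ is a modulus.

**Proof 2**
The degree $[E:K(h)]$ equals the degree of the pole divisor of $h$ (Stichtenoth 2009, Theorem 1.4.11), which is $d$. Let $v$ be either $z^d$ or one of the $F_X$. The $d+1$ elements $v,1,z,\dots,z^{d-1}$ are linearly dependent over $K(h)$, so

$$a(h)\,v=\sum_{i<d}a_i(h)z^i$$

for polynomials $a,a_0,\dots,a_{d-1}$ over $K$ that are not all zero. After canceling a power of $h$, we may assume that they do not all vanish at 0.

Reducing modulo $\chi$ gives $a(0)v\equiv\sum_{i<d}a_i(0)z^i$. No nonzero polynomial of degree less than $d$ is congruent to zero, so $a(0)\ne0$. Hence $v$ is congruent to a polynomial over $K$ of degree less than $d$. For $v=z^d$, this gives a monic polynomial in $K[z]$ of degree $d$ that is divisible by $\chi$, and so equals $\chi$. ■

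### 2.2 Converting a modulus to a PCFG

Call a monic real polynomial **$m$-admissible** if it has a positive root and divides a polynomial

$$\psi(z)=z^m-c_{m-1}z^{m-1}-\dots-c_0\qquad\text{with every }c_i>0 .$$

By Descartes' rule of signs, the positive root is unique and simple. It therefore persists under small real perturbations. So does the sign pattern of $\psi$, if the cofactor is held fixed. Thus $m$-admissibility is an open condition on monic real polynomials of a given degree. It is also preserved when all roots are multiplied by the same positive number.

**Lemma 3**
Let $\chi$ be an $m$-admissible modulus with positive root $\lambda$, and let $0<\eta<1$. There is a tight annotated PCFG over $K$, with at most $m+2$ annotations, such that

$$\mathrm Q(\tau)\propto s(\tau)\,\kappa(|\tau|),\qquad\text{where }(1-\eta)\lambda^n\le\kappa(n)\le(1+\eta)\lambda^n\text{ for all }n.$$

In particular, this PCFG realizes $G_\Theta$.

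**Proof 3**
We build an annotated WCFG whose weights *and partition functions* lie in $K$, and then apply Equation 1. All congruences are modulo $\chi$, and $[z^i]p$ denotes the coefficient of $z^i$ in $p$.

*Step 1: Grammars from reductions.* A *reduction* is a linear map $\Gamma$ from $\mathbb R[z]$ to the polynomials of degree at most $m$ such that each $\Gamma(z^n)$ has nonnegative coefficients in $K$ and is congruent to $z^n$.

Given a reduction $\Gamma_X$ for each $X$, define annotated rules with annotations $0,\dots,m$ as follows. Let $r$ be a rule for $X$ with $t$ terminals and nonterminal children $Y_1,\dots,Y_l$. Its version with parent $X^{(i)}$ and children $Y_1^{(i_1)},\dots,Y_l^{(i_l)}$ has weight

$$\theta_r\,[z^i]\,\Gamma_X(z^{t+i_1+\dots+i_l}).$$

Rules of weight zero are omitted.

For a tree $\tau$ of $G$ rooted in $X$, let $I_\tau$ be the polynomial in which the coefficient of $z^i$ is the total score of the versions of $\tau$ rooted in $X^{(i)}$. If $\tau$ has top rule $r$ and subtrees $\tau_1,\dots,\tau_l$, then

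$$I_\tau=\Gamma_X\big(\theta_rz^tI_{\tau_1}\cdots I_{\tau_l}\big).\tag{3}$$

By induction, $I_\tau\equiv s(\tau)z^{|\tau|}$. In particular $I_\tau(\lambda)=s(\tau)\lambda^{|\tau|}>0$.

The coefficients of $I_\tau$ are nonnegative and $F_X(\lambda)$ is finite. So the sum of $I_\tau$ over the trees rooted in $X$ converges coefficientwise. We call it the *partition polynomial* of $X$, since its coefficients are the partition functions of the symbols $X^{(i)}$. It is congruent to $F_X$, because congruences survive locally uniform limits on $\Delta$. By Equation 3 and induction on tree height, the partition polynomials form the coefficientwise least nonnegative solution of

$$W_X=\Gamma_X\big(\Phi_X(z,W)\big)\qquad(X\in N).\tag{4}$$

*Step 2: A first choice of reduction.* Approximating the monic cofactor $\psi/\chi$ by one with rational coefficients, we may assume that $\psi\in K[z]$. For $n\ge m$, the remainder of $z^n$ on division by $\psi$ has all $m$ coefficients positive, by induction on $n$. Add a small positive rational multiple of $\psi$ to this remainder. The result is a polynomial $\gamma_n\in K[z]$ of degree $m$, congruent to $z^n$, with all $m+1$ coefficients positive.

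Define $\Gamma(z^n)=z^n$ for $n<m$ and $\Gamma(z^n)=\gamma_n$ for $n\ge m$. Let $W^*$ be the partition polynomials obtained when every $\Gamma_X$ is $\Gamma$.

Induction on Equation 3 gives two facts.

- If $|\tau|<m$, then $I_\tau=s(\tau)z^{|\tau|}$.
- If $|\tau|\ge m$, then the argument of $\Gamma$ in Equation 3 has degree at least $m$, and so all $m+1$ coefficients of $I_\tau$ are positive. Indeed, either some $I_{\tau_j}$ has degree $m$, or the argument is a monomial of degree $|\tau|$.

Call $X$ *long* if it is the root of a tree of length at least $m$, and *short* otherwise. For short $X$, we have $W_X^*=F_X\in K[z]$, and the rules for $X$ mention only short nonterminals. For long $X$, all $m+1$ coefficients of $W_X^*$ are positive, and $\Phi_X(z,W^*)$ has a positive coefficient in some degree $n_X\ge m$.

*Step 3: Moving the partition polynomials into $K[z]$.* Since $\chi$ is a modulus, $W_X^*=q_X+\chi v_X$, where $q_X\in K[z]$ has smaller degree than $\chi$ and $v_X$ is a real polynomial. For long $X$, approximate the coefficients of $v_X$ by rationals. This gives $W_X\in K[z]$ of degree $m$, with positive coefficients, congruent to $F_X$ and as close to $W_X^*$ as we wish. For short $X$, put $W_X=W_X^*$.

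Consider the errors

$$e_X=W_X-\Gamma\big(\Phi_X(z,W)\big).$$

Each lies in $K[z]$ and has degree at most $m$. Also $e_X\equiv F_X-\Phi_X(z,F)=0$. For short $X$ we have $e_X=0$. For long $X$, as $W\to W^*$, the error $e_X$ tends to zero, while $a_X=[z^{n_X}]\Phi_X(z,W)\in K$ tends to a positive limit.

Let $\Gamma_X$ agree with $\Gamma$ on all monomials, except that for long $X$ we set

$$\Gamma_X(z^{n_X})=\gamma_{n_X}+e_X/a_X .$$

When $W$ is close enough to $W^*$, these maps are reductions. By construction, $W$ solves Equation 4 for them.

Let $W'$ be the partition polynomials of the new grammar. Since $W'$ is the least nonnegative solution, $W_X-W_X'$ has nonnegative coefficients. But $W_X(\lambda)=F_X(\lambda)=W'_X(\lambda)$ and $\lambda>0$. Hence $W'=W$, and all partition functions of the new grammar lie in $K$. From here on, $I_\tau$ refers to this grammar.

*Step 4: The start symbol.* A linear functional $\ell$ on $\mathbb R[z]/(\chi)$ may be prescribed freely on the monomials of degree less than $\deg\chi$. Give it rational values there, so close to those of evaluation at $\lambda$ that

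$$(1-\eta)\lambda^i\le\ell(z^i)\le(1+\eta)\lambda^i\qquad(0\le i\le m).$$

Put $\kappa(n)=\ell(z^n)$, which lies in $K$. Every $z^n$ is congruent to a nonnegative combination of $1,\dots,z^m$, so the same bounds hold for all $n$.

Add a start symbol $S^{(*)}$. Give $S^{(*)}\to\beta$ the weight $\sum_i\kappa(i)\,\theta_{S^{(i)}\to\beta}$. The versions of $\tau$ rooted in $S^{(*)}$ have total score $\ell(I_\tau)=s(\tau)\kappa(|\tau|)$. The partition function of $S^{(*)}$ is $\ell(W_S)\in K$.

Delete the symbols that occur in no complete tree, and apply Equation 1. The result is a tight PCFG over $K$ with the stated distribution. The factor $\kappa(|\tau|)$ is positive and is the same for all parses of a sentence, so this PCFG realizes $G_\Theta$. ■

### 2.3 Finding an admissible modulus

**Proof 4 (of Theorem 1)**
First suppose that $K$ is real closed, and choose a rational $\lambda\in(0,\rho)$. Each $F_X(\lambda)$ is real and, by Lemma 1, algebraic over $K$. It therefore lies in $K$, and the conversion of Section 1.1 stays within $K$.

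For general $K$, put $D=2g+1$ and

$$\chi_0(z)=z^{2D}-(z^D+\dots+z+1).$$

We claim that $\chi_0$ is $3D$-admissible. It has a positive root because $\chi_0(0)<0$. The monic polynomial $(z^D+\frac12)\chi_0$ has negative coefficients in degrees $0,\dots,2D$ and zero coefficients in degrees $2D+1,\dots,3D-1$. Subtracting a small positive multiple of $(z+\dots+z^{D-1})\chi_0$ makes the latter negative and keeps the former negative. This proves the claim.

By the Riemann–Roch theorem, for $j\ge2g-1$ the elements of $E$ whose only possible pole is one of order at most $j$ at $O$ form a $K$-vector space $L(jO)$ of dimension $j+1-g$. So for each $j=D,\dots,2D$ there is an $f_j\in L(jO)$ whose Laurent series begins with $z^{-j}$. For a small positive rational $\xi$, define

$$h_\xi=1-\sum_{j=D}^{2D}\xi^jf_j\ \in E.$$

Its only pole is at $O$, and has order $2D$. As $\xi\to0$,

$$z^{2D}h_\xi(\xi z)=z^{2D}-\sum_{j=D}^{2D}z^{2D-j}\,(\xi z)^jf_j(\xi z)\longrightarrow\chi_0(z),$$

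uniformly on compact subsets of $\mathbb C$.

By Hurwitz's theorem, for small $\xi$ the function $h_\xi$ has $2D$ zeros in $\Delta\setminus\{0\}$, counted with multiplicity, whose quotients by $\xi$ tend to the roots of $\chi_0$. Let $\chi$ be the monic polynomial with these zeros. By Lemma 2 it is a modulus, and in particular it is real. Since $\xi^{-2D}\chi(\xi z)\to\chi_0$, it is $3D$-admissible for small $\xi$.

Lemma 3 now gives a realization with at most $3D+2=6g+5$ annotations. By Lemma 1,

$$6g+5\le3(k^{|N|}-1)(k^{|N|}-2)+5\le3k^{2|N|}.\qquad\blacksquare$$

In Example 1, the field $E=\mathbb Q(z,\sqrt{1-4z^4})$ has genus one, so eleven annotations suffice.

For finitely ambiguous grammars we can say exactly which fields work, even when the given weights lie outside them.

**Corollary 1**
Let $G$ be finitely ambiguous, with arbitrary positive real weights $\Theta$. Then $G_\Theta$ is realized by an annotated PCFG over $K$ if and only if every value $\mathrm P_\Theta(\tau\mid x)$ lies in $K$.

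**Proof 5**
The condition is necessary because $\mathrm Q(\tau\mid x)$ is a ratio of finite sums of products of rule probabilities.

Conversely, let $f(\tau)\in\mathbb Z^R$ be the vector of rule counts of $\tau$. Let $H_0$ be the subgroup generated by the differences $f(\tau)-f(\tau')$ for parses of a common sentence. By hypothesis, the homomorphism $\varphi(v)=\prod_r\theta_r^{v_r}$ maps $H_0$ into $K_{>0}$. Choose a subgroup $H=H_0\oplus H_1$ of finite index in $\mathbb Z^R$, and extend $\varphi|_{H_0}$ to $H$ by giving it the value 1 on $H_1$.

Use a set of coset representatives of $H$ as annotations. Suppose that the children in rule $r$ have annotations $v_1,\dots,v_l$, and put $w=\mathbf 1_r+\sum_jv_j$, where $\mathbf 1_r$ is the unit vector for $r$. Annotate the parent with the representative $v$ of $w$, and give this annotated rule the weight $\varphi(w-v)$. Add a start symbol that inherits the rules of all the $S^{(v)}$.

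Each parse $\tau$ has exactly one annotated version. Its score telescopes to $\varphi(f(\tau)-v_\tau)$, where $v_\tau$ represents $f(\tau)$. Parses of one sentence share the same $v_\tau$, so the ratios of their scores are unchanged. After useless symbols are removed, the new grammar is finitely ambiguous and defined over $K$. Apply Theorem 1 to it. ■

## 3. Joint Distributions, Grammar Size, and Related Models

### 3.1 Approximating the joint distribution

Proof 4 uses a small discount, so its PCFG favors short sentences. This can be avoided. Example 2 rules out matching the joint distribution exactly, but we can approach it while keeping the conditional distribution exact.

**Theorem 2**
Let $G_\Theta$ and $K$ be as in Theorem 1, and let $\lambda_0>0$ satisfy $F_S(\lambda_0)<\infty$. For every $\delta>0$, some annotated PCFG over $K$ realizes $G_\Theta$ and satisfies

$$\sum_\tau|\mathrm Q(\tau)-\mathrm P_{\lambda_0}(\tau)|<\delta.$$

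For a convergent WCFG, $\lambda_0=1$ gives its own joint distribution. We claim no bound on the number of annotations here.

**Proof 6**
By dominated convergence, $\mathrm P_\lambda$ is continuous in total variation on the set of $\lambda>0$ where $F_S(\lambda)$ is finite. So we may assume that $\lambda_0<\rho$. In Lemma 3, the ratio $\mathrm Q/\mathrm P_\lambda$ lies between $\frac{1-\eta}{1+\eta}$ and $\frac{1+\eta}{1-\eta}$. It therefore suffices to find admissible moduli whose positive roots tend to $\lambda_0$.

*Step 1: Placing the zeros.* Let $J=(-\lambda_0/2,0)$. We find $x_1,\dots,x_e\in J$, not necessarily distinct, and a meromorphic function $h^*$ on $C(\mathbb C)$ whose zeros are $\lambda_0,x_1,\dots,x_e$ and whose only pole is at $O$. If $g=0$, take $e=0$.

Otherwise let $\omega_1,\dots,\omega_g$ be a basis of holomorphic differentials defined over $K$. Put $A(x)=(\int_0^x\omega_j)_{j\le g}$, integrating within $\Delta$. This vector is real for real $x$. The periods of the $\omega_j$ form a full lattice $\Lambda\subset\mathbb C^g$. By Abel's theorem (Forster 1981, Sections 20–21), $h^*$ exists provided that

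$$A(\lambda_0)+A(x_1)+\dots+A(x_e)\in\Lambda.\tag{5}$$

The lattice $\Lambda$ is stable under complex conjugation. It thus contains $v+\bar v$ for every $v\in\Lambda$, so $\Lambda\cap\mathbb R^g$ is a full lattice in $\mathbb R^g$.

The $g$ components of the derivative $A'$ are linearly independent functions on $J$. Hence the map $(x_1,\dots,x_g)\mapsto\sum_iA(x_i)$ has nonzero Jacobian somewhere in $J^g$, and its image contains a ball in $\mathbb R^g$. Sums of $jg$ values of $A$ on $J$ then cover a ball with $j$ times the radius. For large $j$, this ball meets $(\Lambda\cap\mathbb R^g)-A(\lambda_0)$. This gives Equation 5.

*Step 2: Admissibility.* We show that $\chi^*=(z-\lambda_0)\prod_i(z-x_i)$ is $m$-admissible for some $m$. After rescaling, we may assume that $\chi^*=(z-1)\prod_i(z+\beta_i)$ with $0<\beta_i<\frac12$. Write

$$\Pi(u)=\prod_i(1+\beta_iu)=\sum_{j=0}^e\pi_ju^j,\qquad\frac1{(1-u/2)\Pi(u)}=\sum_{n\ge0}v_nu^n .$$

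All $\pi_j$ are positive. The pole nearest the origin is $u=2$, so $v_n\sim2^{-n}/\Pi(2)$. Fix $M$ so large that $v_{M-e}>\dots>v_M>0$.

Let $B(u)=\Pi(u)\sum_{n\le M}v_nu^n=\sum_nb_nu^n$. Then $b_n=2^{-n}$ for $n\le M$, and

$$b_{M+i}=\sum_{j=i}^e\pi_jv_{M+i-j}\qquad(0\le i\le e).$$

Increasing $i$ removes one positive term from this sum and decreases the others. So $1=b_0>\dots>b_{M+e}>0$. Hence $(1-u)B(u)$ has constant term 1 and negative coefficients in all degrees from 1 to $m=M+e+1$. Reversing its coefficients gives the required multiple of $\chi^*$.

*Step 3: Returning to $K$.* Let $d=e+1$, and scale $h^*$ so that its Laurent series begins with $z^{-d}$. Its divisor is invariant under conjugation, so $h^*$ is too. Riemann–Roch spaces commute with extension of constants, so $h^*$ is a real linear combination of a $K$-basis of $L(dO)$.

Approximating the coefficients by rationals gives $h\in E$ whose only pole is at $O$, of order $d$. By Hurwitz's theorem, $h$ has $d$ zeros in $\Delta$ close to those of $h^*$. By Lemma 2 they are the roots of a modulus, which can be made arbitrarily close to $\chi^*$. That modulus is then admissible, and its positive root is arbitrarily close to $\lambda_0$. ■

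### 3.2 How many annotations are needed

For binary grammars, Theorem 1 uses at most $3\cdot4^{|N|}$ annotations. Exponential growth is unavoidable.

**Theorem 3**
For each $n\ge3$ there is a finitely ambiguous WCFG with $2n$ nonterminals, right-hand sides of length at most two, and positive integer weights, such that every annotated PCFG over $\mathbb Q$ realizing it has at least $2^n-1$ annotations.

**Proof 7**
Put $q=2^n$, and let $B_0$ stand for the terminal $a$. The rules are

$$S\to aS\mid A_0,\qquad A_0\to A_{n-1}A_{n-1}\mid B_{n-1}B_{n-1},$$

$$A_i\to A_{i-1}A_{i-1},\qquad B_i\to B_{i-1}B_{i-1}\qquad(1\le i<n).$$

The rule $S\to aS$ has an integer weight $c$, chosen below, and all other rules have weight 1. The series $F=F_{A_0}=\sum_{l\ge q}a_lz^l$ does not depend on $c$, and it satisfies $F=F^q+z^q$.

The projective curve $X^q+Y^q=YW^{q-1}$ is smooth, since its partial derivatives vanish together only at $X=Y=W=0$. Debarre and Klassen (1994, Theorem 1) proved that a smooth plane curve over $\mathbb Q$ of degree $q\ge7$ has only finitely many points of degree at most $q-2$ over $\mathbb Q$. So we can choose $c$ large enough that:

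- $1/c$ is less than the radius of convergence of $F$;
- no solution of $y=y^q+\lambda^q$ with $0<|\lambda|\le1/c$ has $[\mathbb Q(\lambda,y):\mathbb Q]\le q-2$.

Suppose that a PCFG over $\mathbb Q$ with $m$ annotations realizes this grammar. A tree is a pair $(j,\sigma)$, where $j$ counts the uses of $S\to aS$ and $\sigma$ is a tree rooted in $A_0$. There is at most one sentence of each length. Therefore

$$\mathrm Q(j,\sigma)=c^j\,e_{j+|\sigma|-q}$$

for some positive sequence $e=(e_0,e_1,\dots)$.

Take for $\sigma$ the unique tree of length $q$. Then $c^je_j=u^{\top}M^jv$, where $u$ and $v$ are rational vectors and $M$ is the matrix of probabilities of the annotated versions of $S\to aS$. So $e$ is rational, and its minimal linear recurrence has a characteristic polynomial $\mu\in\mathbb Q[z]$ of some degree $d\le m$. Since $e$ is positive, $\mu$ has a nonzero root $\lambda$.

Let $T$ be the shift operator, and let $V$ be the complex span of the sequences $T^ie$. It has basis $e,\dots,T^{d-1}e$. There is a linear functional $\varphi$ on $V$ with $\varphi(T^ie)=\lambda^i$ for all $i$. A sequence in $V$ is determined by its first $d$ terms, so $\varphi$ is a fixed linear combination of those terms. Since $c^je_j\le1$, all terms of $c^iT^ie$ lie in $[0,1]$. Thus $(c\lambda)^i$ is bounded, and $|\lambda|\le1/c$.

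Now define $e'_j=c^{-j}\sum_\sigma\mathrm Q(j,\sigma)$. By tightness, the sum is the probability that a derivation begins with $j$ uses of $S\to aS$ followed by $S\to A_0$. This is a finite sum of products of rule probabilities, so $e'$ is rational. We also have, term by term,

$$e'=\sum_{l\ge q}a_lT^{l-q}e .$$

So $e'$ satisfies the recurrence and lies in $V$. Being rational, it equals $p(T)e$ for some $p\in\mathbb Q[z]$. Applying $\varphi$ to both expressions for $e'$ gives

$$F(\lambda)=\lambda^qp(\lambda)\in\mathbb Q(\lambda).$$

Hence $(\lambda,F(\lambda))$ is a point of degree at most $m$ on the curve, with $0<|\lambda|\le1/c$. By the choice of $c$, we have $m\ge q-1$. ■

### 3.3 HMMs and other formalisms

The difficulty in Example 1 comes from branching. For a right-linear grammar, the equations for $F(\lambda)$ are linear. By Fact 1, their solution lies in $K$ for every rational $\lambda\in(0,\rho)$. So the usual conversion of a chain-structured random field to a hidden Markov model already stays within $K$, with no new states.

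In the other direction, the proofs of Theorems 1 and 2 use only the parent, children, weight, and terminal count of each rule. They apply unchanged whenever derivations are generated by finitely many context-free rules and each rule adds a fixed nonnegative integer to the size of the observed object. In that setting, $k$ bounds this integer plus the number of children. Examples include tree-adjoining grammars, nonerasing linear context-free rewriting systems, and synchronous CFGs conditioned on one or both strings.

## 4. Practical Implications

Smith and Johnson concluded that gains from conditionally trained grammars come from features or estimation, and not from the absence of normalization. Our results carry that conclusion over to the PCFGs that counting can actually produce, provided that latent annotations are allowed.

**Corollary 2**
Let $G$ be finitely ambiguous and let $\Theta$ be rational. There is a finite treebank of annotated trees whose relative-frequency PCFG realizes $G_\Theta$.

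**Proof 8**
Take the PCFG over $\mathbb Q$ from Proof 4. Its expected sentence length is finite, because $\kappa(n)\le2\lambda^n$ with $\lambda<\rho$. Since $G$ has no derivation $X\Rightarrow^+X$, a tree of length $n$ has $O(n+1)$ nodes. So the vector $\nu$ of expected counts of annotated nonterminals is finite, and it is strictly positive.

We have $\nu=\sum_jM^jv$, where $M$ is the rational matrix of expected numbers of children and $v$ indicates the start symbol. Since $M^j\nu\to0$, Fact 1 shows that $\nu$ is rational. The expected count of a rule is its probability times the expected count of its parent. So the vector $\mu$ of expected rule counts is rational too.

The mean of an integrable random vector lies in the convex hull of its values. By Carathéodory's theorem, $\mu$ is a convex combination of affinely independent rule-count vectors of annotated trees. The coefficients are the unique solution of a rational linear system, and so are rational. Clearing denominators gives a finite treebank whose rule counts are proportional to $\mu$. Its relative frequencies are the PCFG's rule probabilities. ■

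These results concern what can be represented exactly. Theorem 3 shows that an exact rational representation can be exponentially larger than the weighted grammar, so unnormalized weights do have an advantage in succinctness.

## 5. Related Work

The closest earlier result is that of Smith and Johnson (2007), which builds on Chi (1999) and Abney, McAllester, and Pereira (1999). Agarwal and Thakkar (2026) normalize weighted automata over several semirings, including automata of infinite total weight. Their setting corresponds to the linear case of Section 3.3. Icard (2020) compares classes of probabilistic grammars by analytic methods and studies closure under conditioning. Etessami, Stewart, and Yannakakis (2012) note that removing $\epsilon$-rules from a rational PCFG can introduce irrational probabilities. We know of no earlier exact conversion that keeps a general WCFG's conditional distribution while staying within its field of definition.

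In combinatorics, Equation 2 is the Boltzmann model of Duchon et al. (2004), whose samplers need real values of generating functions. Bodini, Lumbroso, and Rolin (2015) permit rational probabilities by letting the sampler fail and restart. Theorem 2 gives a sampler with rational probabilities that never fails. It is exact conditional on size, and its size distribution is arbitrarily close to the Boltzmann one.

Two of our techniques have clear antecedents. Obtaining a nonnegative representation from a dominant positive root is the idea behind work of Soittola (1976) and Lind (1984), and Handelman (1992) studied multiples of a polynomial with the sign pattern we call admissible. Lemma 3 adds control over the partition functions of a nonlinear system. Moving a divisor to prescribed real points, as in Step 1 of Proof 6, is familiar from Roggero (1999) and Scheiderer (2000). Over number fields, Moret-Bailly (1989) gives general existence theorems for points with all their conjugates in prescribed open sets. The arithmetic input to Theorem 3 is due to Debarre and Klassen (1994). It rests on a theorem of Faltings, and it does not give an explicit value for the weight $c$.

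## 6. Conclusion

The conditional equivalence of weighted and probabilistic context-free grammars holds over every subfield of the reals once nonterminals may be split. For finitely ambiguous grammars, the PCFG needs no numbers outside the field generated by the conditional probabilities themselves. Over the rationals, the worst-case number of annotations for binary grammars is $2^{\Theta(|N|)}$, and the joint distribution can be approximated arbitrarily well but not always matched. The exact base of the exponential, which lies between $\sqrt2$ and $4$, remains open.
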